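\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A short proof of the Separation theorem for Chain Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:} Chain Event Graphs (CEGs) describe discrete processes whose dependence structure is too asymmetric for a
Bayesian Network. Thwaites and Smith showed that independence between two position variables of a simple CEG is characterised by
the presence of a suitably placed cut-vertex. Their proof analyses how routes can cross, and then calls on the Max Flow Min Cut
Theorem. In this paper we prove the same theorem, in both directions, directly from the definitions. The cut-vertex turns out to be the
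last vertex from which the chance of visiting the second position is always the same as it is from the root. Showing this takes only a
small transfer of probability between two edges.
\end{quotation}

\section{Introduction}

A separation theorem turns questions about independence into questions about a graph. For Bayesian Networks (BNs) this is done by
d-separation~\cite{VP,LDLL}. When what can happen next in a process depends on what has happened already, a more suitable model is often
the Chain Event Graph (CEG)~\cite{SA}, for which there are methods of propagation~\cite{TSC}, model selection~\cite{FS} and causal
analysis~\cite{TSR}.

Thwaites and Smith~\cite[Theorem 2]{TS} proved a separation theorem for simple (uncoloured) CEGs, in which the separating objects are
cut-vertices. As they observe, the sufficiency of their condition is essentially the Markov property. The work lies in its necessity. They sort
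the routes into four types, and use path surgery and two families of nearly deterministic distributions to show that any two routes meet.
The Max Flow Min Cut Theorem~\cite{FF} then supplies a cut-vertex somewhere in the graph, and an iteration and a further case analysis
put one in the right place. Separation in CEGs was later taken up in Wilkerson's thesis~\cite{W}, which we have not been able to consult.

Our proof locates the cut-vertex in one step. We regard the probability of visiting the second position from a given vertex as a function of the
edge-probabilities, and collect the vertices whose function agrees with that of the root. Paths can leave this set at only one vertex, and
independence forces this vertex to lie after the first position. No disjoint paths, extreme distributions or results from graph theory
are needed.

The closest earlier work to this argument comes from probabilistic verification. Building on Le Roux and P\'erez~\cite{LP}, Engelen,
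P\'erez and Rao showed that, in a Markov chain with freely varying transition probabilities, a class of states sharing one reachability function
has a unique exit (\cite[Section 4.1]{EPR1}; see also~\cite[Section 5]{EPR2}). Our Lemma~1 is an acyclic case of this, and the credit for
the statement is theirs. Their chains may have cycles, and their proof, like that in~\cite{TS}, uses disjoint paths and probabilities close to 0 and~1.
Moving a little probability between two transitions is also a familiar device, used for example by Fatmi, Kiefer, Main and
Parker~\cite{FKMP} to compare states of labelled Markov chains. What we add is that the separation theorem reduces at once to the
unique exit property, and that in an acyclic graph this device proves the property in a few lines. None of the cited results is assumed below.

Section~2 gives the definitions, together with a small example. In Section~3 we state the lemma and the theorem, and recover the
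two corollaries given in~\cite{TS}. Section~4 looks at where the hypotheses are used. All proofs are in the appendix.

\section{Chain Event Graphs}

A CEG is built from an event tree by merging vertices which have identical futures, and merging the leaves into a sink~\cite{SA,TS}. We need
only the resulting graph and its probabilities.

\subsection{Positions and routes}

The graph $\mathcal C$ of a CEG is finite, directed and acyclic, and may have parallel edges. Exactly one vertex, the {\it root} $w_0$, has
no incoming edge, and exactly one, the {\it sink} $w_\infty$, has no outgoing edge. The vertices other than the sink are the {\it positions}.
All paths are directed, and a path from root to sink is a {\it route}. Every vertex and every edge lies on a route.

We write $u\preceq v$ if there is a path, possibly of length zero, from $u$ to~$v$. If also $u\ne v$ we write $u\prec v$, and say that $v$ is
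{\it downstream} of~$u$.

\begin{defn}
{\bf Cut-vertex.} A position $w\ne w_0$ is a {\rm cut-vertex} if it lies on every route.
\end{defn}

\begin{ex}
The owner of a faulty machine may make a warranty claim (position $a$). If there is no claim, or the claim is refused, she either pays for
the repair or withdraws (position $b$). A machine which reaches the workshop (position $c$) may need a new part, and this is either in stock or
has to be ordered (position $d$). The graph, shown in Figure~1, has no cut-vertex.
\end{ex}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  vx/.style={circle,draw,minimum size=8mm,inner sep=0pt},
  lb/.style={font=\scriptsize,sloped}}
\node[vx] (r) at (0,0) {$w_0$};
\node[vx] (a) at (2.3,1.4) {$a$};
\node[vx] (b) at (2.3,-1.4) {$b$};
\node[vx] (c) at (5.2,1.4) {$c$};
\node[vx] (d) at (8.8,1.4) {$d$};
\node[vx] (s) at (8.8,-1.4) {$w_\infty$};
\draw[->] (r) -- node[lb,above] {claim ($\theta$)} (a);
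\draw[->] (r) -- node[lb,below] {no claim} (b);
\draw[->] (a) -- node[lb,above] {upheld ($\alpha$)} (c);
\draw[->] (a) -- node[lb,above] {refused} (b);
\draw[->] (b) -- node[lb,below] {pays ($\beta$)} (c);
\draw[->] (b) -- node[lb,below] {withdraws} (s);
\draw[->] (c) -- node[lb,above] {part needed ($\gamma$)} (d);
\draw[->] (c) -- node[lb,below] {no part} (s);
\draw[->] (d) -- node[lb,below] {in stock} (s);
\draw[->] (d) to[bend left=45] node[lb,above] {ordered} (s);
\end{tikzpicture}
\caption{CEG for Example 1, with edge-probabilities in brackets}
\end{figure}

\subsection{Probabilities on CEGs}

An {\it assignment} $\pi$ gives each edge $e$ a probability $\pi(e)>0$, with total one over the edges leaving each position. For a path
$\mu$ we put $\pi(\mu)=\prod_{e\in\mu}\pi(e)$, and the route $\lambda$ has probability $p(\lambda)=\pi(\lambda)$. Equivalently, a unit starts
at $w_0$ and leaves each position that it reaches along an edge drawn according to $\pi$, regardless of how it arrived.

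\begin{defn}
{\bf Simple CEG.} A CEG is {\rm simple} (an sCEG) if its model allows every assignment.
\end{defn}

In a coloured CEG, by contrast, certain positions are required to share their edge-probabilities.

A random variable is a function of the route. Following~\cite{TS}, the notation $X\amalg Y$ asserts that $X$ and $Y$ are independent under
{\bf every} assignment allowed by the model, and likewise for $X\amalg Y\mid\Lambda$, where $\Lambda$ is an event.

\subsection{Conditioning on events}

An event $\Lambda$ is a set of routes. The vertices and edges used by these routes form a subgraph $\mathcal C_\Lambda$.

\begin{defn}
{\bf Intrinsic event.} A non-empty event $\Lambda$ is {\rm intrinsic} if every route of $\mathcal C_\Lambda$ belongs to $\Lambda$.
\end{defn}

In Example~1 the event $\Lambda$ that the owner does not withdraw is intrinsic. We obtain $\mathcal C_\Lambda$ by deleting the edge from
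$b$ to $w_\infty$, and $c$ then becomes a cut-vertex.

\section{The separation theorem for simple CEGs}

\subsection{Position variables and visiting probabilities}

Number the edges leaving each position $w$ as $1,2,\dots$. The {\it position variable} $X(w)$ is the number of the edge by which the route
leaves $w$, and is 0 if the route misses $w$. For a set $W$ of positions we write $\boldsymbol X_W$ for the vector $(X(w):w\in W)$.

Now fix a position $w_2$. For each vertex $v$, let $h_v$ be the probability that a unit started at $v$ visits $w_2$:
\begin{equation}\label{def}
h_v=\sum_{\mu:\ v\to w_2}\pi(\mu),
\end{equation}
where the sum is over all paths from $v$ to $w_2$. So $h_{w_2}=1$, and $h_v>0$ exactly when $v\preceq w_2$. We treat $h_v$ as a {\bf function}
of $\pi$, and write $h_u\equiv h_v$ for equality under all assignments. By~(\ref{def}), the probabilities on the edges leaving a position $u$ can
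appear in $h_v$ only if $v\preceq u$.

\begin{lem}
For any position $w_2$ of an sCEG there is a position $w\preceq w_2$ with the following property: if $h_v\equiv h_{w_0}$, then every path
from $v$ to $w_\infty$ contains~$w$.
\end{lem}

\noindent{\bf Example 1 continued.} {\it Taking $w_2=d$ in Figure~1, we have $h_d=1$ and
$$h_c=\gamma,\quad h_b=\beta\gamma,\quad h_a=(\alpha+(1-\alpha)\beta)\gamma,\quad
h_{w_0}=(\theta\alpha+(1-\theta\alpha)\beta)\gamma.$$
No other vertex shares the function of the root, and the position given by the lemma is $w_0$ itself. If we delete the edge {\rm withdraws},
then $\beta=1$, and $w_0,a,b,c$ all have the function $\gamma$. The position given by the lemma is now the last of these, the cut-vertex~$c$.}

\subsection{Theorem and corollaries}

\begin{thm}[Thwaites and Smith]
Let $w_1,w_2$ be distinct positions of an sCEG, with $w_2\not\prec w_1$. Then $X(w_1)\amalg X(w_2)$ if and only if (i)~some cut-vertex $w$
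satisfies $w_1\prec w\prec w_2$, or (ii)~$w_2$ is a cut-vertex.
\end{thm}

Distinctness is left implicit in~\cite{TS}. It cannot be dropped, since the variable of a cut-vertex with two outgoing edges is not independent
of itself.

A {\it position cut} is a set $W$ of positions which meets each route exactly once, and its {\it cut-variable} is $X(W)=\max_{w\in W}X(w)$.
These variables play the part of the measurement variables of a BN. As $X(W)$ is a function of $\boldsymbol X_W$, the next two statements
contain Corollaries~1 and~2 of~\cite{TS}.

\begin{cor}
Let $W_a,W_b$ be position cuts of an sCEG. If $X(w_1)\amalg X(w_2)$ for some pair of distinct positions $w_1\in W_a$, $w_2\in W_b$, then
$\boldsymbol X_{W_a}\amalg\boldsymbol X_{W_b}$.
\end{cor}

\begin{cor}
Let $W_a,W_b$ be sets of positions of a CEG, coloured or not, let $\Lambda$ be intrinsic, and let $w$ be a cut-vertex of $\mathcal C_\Lambda$.
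Suppose that, within $\mathcal C_\Lambda$, every surviving $u\in W_a$ has $u\prec w$ and every surviving $u\in W_b$ has $w\preceq u$. Then
$\boldsymbol X_{W_a}\amalg\boldsymbol X_{W_b}\mid\Lambda$.
\end{cor}

So in Example~1 the statement $X(a)\amalg X(d)$ is false, by Theorem~1. By Corollary~2 it becomes true once we condition on the owner not
withdrawing.

\section{Discussion}

The proof of Lemma~1 rests on two features of an sCEG. Because the graph is acyclic, changing the edge-probabilities at a position has no effect
on the visiting probabilities of its children. Because the model is simple, this change can be made with all other edge-probabilities held fixed.

The second feature explains the remark in~\cite{TS} that necessity fails when edge-probabilities are tied together. Suppose that the root has
two children $u_1,u_2$, that each $u_i$ has one edge to $w_2$ and one to a position $u_i'$ of its own, and that all remaining edges enter the sink. There
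is no cut-vertex. But if colouring gives the two edges into $w_2$ a common probability, then $h_{u_1}=h_{u_2}=h_{w_0}$ throughout the model, and
$X(w_0)\amalg X(w_2)$. Here we cannot alter $u_1$ without altering $u_2$, and the set $\{w_0,u_1,u_2\}$ has two exits.

For sCEGs the proof gives a little more than Theorem~1 states. It draws on $X(w_1)\amalg X(w_2)$ only through two events: using one chosen edge out
of $w_1$, and visiting $w_2$. If these two events are independent under all assignments, then the cut-vertex exists, and so the two position variables are
independent.

\section*{Appendix: Proofs}

\noindent{\bf Proof of Lemma~1:}

\smallskip
\noindent Let $S=\{v: h_v\equiv h_{w_0}\}$, which contains $w_0$. Since $h_{w_0}>0$, every $v\in S$ has $v\preceq w_2$, and in particular
$w_\infty\notin S$. Choose $w\in S$ with no member of $S$ downstream of it. A path from a member of $S$ to $w_\infty$ has to leave $S$, so it is enough
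to show that it cannot do so from any $u\in S\setminus\{w\}$.

For such a $u$ we have $w\not\preceq u$, and hence $u\ne w_2$. Let $e_1,\dots,e_k$ be the edges leaving $u$, ending at $u_1,\dots,u_k$ (not
necessarily distinct). Grouping the paths from $u$ to $w_2$ by their first edge gives
\begin{equation}\label{step}
h_w\equiv h_u\equiv\pi(e_1)\,h_{u_1}+\dots+\pi(e_k)\,h_{u_k}.
\end{equation}
There is no path to $u$ from any of $w,u_1,\dots,u_k$, so none of $h_w,h_{u_1},\dots,h_{u_k}$ involves $\pi(e_1),\dots,\pi(e_k)$.

Take any assignment, and for $i\ne j$ move an amount $\epsilon$ of probability from $e_j$ to $e_i$, where $0<\epsilon<\pi(e_j)$. The left-hand side
of~(\ref{step}) is unchanged, while the right-hand side changes by $\epsilon\,(h_{u_i}-h_{u_j})$. So the $h_{u_i}$ are all equal, and by~(\ref{step})
their common value is $h_w$. As the assignment was arbitrary, every $u_i$ lies in~$S$.\hfill$\square$

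\bigskip
\noindent{\bf Proof of Theorem~1:}

\smallskip
\noindent If $w_2$ is a cut-vertex then it shares a route with $w_1$, so the hypotheses give $w_1\prec w_2$. Hence ``(i) or (ii)'' is equivalent to:
\begin{equation}\label{cut}
\hbox{some cut-vertex $w$ satisfies } w_1\prec w\preceq w_2.
\end{equation}

\noindent{\bf 1. The condition is sufficient.} Suppose that (\ref{cut}) holds. Splitting at $w$ is a bijection from the routes to all pairs $(\mu,\nu)$
of a path $\mu$ from $w_0$ to $w$ and a path $\nu$ from $w$ to $w_\infty$. The pair $(\mu,\nu)$ has probability $\pi(\mu)\,\pi(\nu)$, so the two parts of the
route are independent. Since $X(w_1)$ is a function of $\mu$ and $X(w_2)$ is a function of $\nu$, we have $X(w_1)\amalg X(w_2)$.

\smallskip
\noindent{\bf 2. The condition is necessary.} Suppose that $X(w_1)\amalg X(w_2)$, and let edge number~1 out of $w_1$ end at $v$. Since
$w_2\not\preceq w_1$, a unit using this edge can visit $w_2$ only from $v$ onwards. So under every assignment
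$$h_v=p\bigl(X(w_2)\ne0\mid X(w_1)=1\bigr)=p\bigl(X(w_2)\ne0\bigr)=h_{w_0}.$$
Let $w\preceq w_2$ be the position given by Lemma~1. Applied to $w_0$, the lemma shows that $w$ lies on every route. Applied to $v$, it shows that
$w_1\prec v\preceq w$, so that also $w\ne w_0$. Hence (\ref{cut}) holds.\hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary~1:}

\smallskip
\noindent By symmetry we may assume that $w_2\not\prec w_1$, and Theorem~1 then gives a cut-vertex $w$ as in~(\ref{cut}). Each position $u$ shares a route
with $w$, so either $u\prec w$ or $w\preceq u$. In the first case $u\prec w_2$, so $u\notin W_b$, because no route meets a position cut twice. In the second
case $w_1\prec u$, so likewise $u\notin W_a$. Thus, splitting the route at $w$ as in part~1 above, $\boldsymbol X_{W_a}$ is a function of $\mu$ and
$\boldsymbol X_{W_b}$ is a function of $\nu$, and these are independent.\hfill$\square$

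\bigskip
\noindent{\bf Proof of Corollary~2:}

\smallskip
\noindent As $\Lambda$ is intrinsic, splitting at $w$ is a bijection from $\Lambda$ to all pairs $(\mu,\nu)$ of paths in $\mathcal C_\Lambda$ from $w_0$ to
$w$ and from $w$ to $w_\infty$. Under any assignment such a pair has conditional probability $\pi(\mu)\,\pi(\nu)/p(\Lambda)$, so $\mu$ and $\nu$ are
independent given $\Lambda$. The variables of positions outside $\mathcal C_\Lambda$ vanish on $\Lambda$. So on this event $\boldsymbol X_{W_a}$ is a function
of $\mu$, and $\boldsymbol X_{W_b}$ is a function of~$\nu$.\hfill$\square$

\end{document}
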